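# Failure of partial regularity for Dieudonné-Rashevsky type problems with a ball as control set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider gradient-constrained problems with $m=6$ independent variables, $n\ge24$ unknown functions and a Euclidean ball as control set. We construct a smooth integrand, uniformly convex in the control, whose unique optimal control is essentially discontinuous at every point of a set of positive measure. The boundary values are zero, and Pontryagin's principle holds with a bounded multiplier. The same construction works for every smooth, orthogonally invariant convex control set in these dimensions.

## 1. Introduction.

This paper studies the regularity of optimal controls in problems of Dieudonné-Rashevsky type,

$$F(x,u)=\int_\Omega f(s,x(s),u(s))\,ds\longrightarrow\inf!\,;\qquad (x,u)\in W^{1,p}_0(\Omega,\mathbb R^n)\times L^p(\Omega,\mathbb R^{n\times m});\tag{1.1}$$

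$$Jx(s)=u(s)\quad\text{for almost all }s\in\Omega;\tag{1.2}$$

$$u(s)\in K\quad\text{for almost all }s\in\Omega.\tag{1.3}$$

Here $\Omega\subset\mathbb R^m$, $m<p<\infty$, and $K$ is a convex body. Wagner formulated Pontryagin's principle for such problems with convex and polyconvex integrands.⁰¹⁾ For $m=1$, the principle yields regularity. If $f(s,\xi,v)$ is smooth and uniformly convex in $v$, the maximum condition can be solved for the control, which is then Lipschitz continuous.⁰²⁾

We ask what remains of this conclusion for $n,m\ge2$ under the most favourable assumptions: $f$ is smooth and uniformly convex in $v$, $K$ is a Euclidean ball, and the multiplier is bounded.

Two classical theories suggest that the control should be continuous outside a closed null set. For $n=1$, the elastic-plastic torsion problem and its relatives have solutions of class $C^{1,1}_{loc}$.⁰³⁾ For $n\ge2$ without (1.3), minimizers of smooth, uniformly convex or strongly quasiconvex integrals of standard growth are smooth on an open set of full measure.⁰⁴⁾ The known singular minimizers therefore have null singular sets,⁰⁵⁾ and the nowhere $C^1$ extremals obtained by convex integration are not minimizers.⁰⁶⁾ For systems with gradient restrictions, the closest work known to us is that of Rozhkovskaya and of Safdari. The latter proves $C^{1,1}_{loc}$-regularity for a class of problems which reduce to scalar ones.⁰⁷⁾

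We show that partial regularity fails under (1.3). For $m=6$, $n\ge24$ and a Euclidean ball $K$, there is a smooth integrand $f=W(v)+b(s)\cdot\xi$, with $W$ uniformly convex, whose unique optimal control has essential oscillation $\operatorname{diam}K$ at every point of a set of positive measure (Theorem 2.3.). The ball may be replaced by any orthogonally invariant convex body with smooth boundary (Theorem 2.4.). Thus the failure requires no corners or flat faces of $K$, no lack of convexity and no irregular boundary data. The integrand $W$ is specially constructed, and the dimensions $2\le m\le5$ remain open.

The singularities form where the restriction is active but its multiplier vanishes. At such a point, the linearized problem retains one inequality constraint. For a suitable quadratic form, it reduces to a Bellman equation with two operators of fourth order. Unlike the corresponding equation of second order,⁰⁸⁾ this equation has a solution with logarithmically unbounded highest derivatives. In the nonlinear problem, we turn the logarithm into the angle of a logarithmic spiral.⁰⁹⁾ An arbitrarily small smooth force can then drive the control infinitely often around a great circle of $\partial K$. This allows us to accumulate singularities on a Cantor set while keeping the data smooth.¹⁰⁾

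Section 2 contains the assumptions and the main theorems. Section 3 treats the linearized problem. The main theorems are proved in Section 4, and Section 5 collects some complements.

⁰¹⁾ [Wagner 09], [Wagner 13].
⁰²⁾ For more general results, see [Hager 79].
⁰³⁾ [Evans 79], [Wiegner 81], following [Brezis/Stampacchia 68].
⁰⁴⁾ [Morrey 68], [Evans 86], [Giaquinta/Modica 86].
⁰⁵⁾ [Nečas 77], [Šverák/Yan 00], [Mooney/Savin 16] and, for a polyconvex integrand in the plane, [Guerra/Tione 26]. As in these papers, we fit an integrand to a symmetric singular map.
⁰⁶⁾ [Müller/Šverák 03], [Székelyhidi 04].
⁰⁷⁾ [Rozhkovskaya 92], [Safdari 15].
⁰⁸⁾ [Brezis/Evans 79].
⁰⁹⁾ Spirals combining small strain with large rotation go back to [John 61].
¹⁰⁾ For systems with measurable coefficients, singularities were accumulated in [Souček 84].

### Notations.

$\Omega$ is the closure of a bounded Lipschitz domain, $Jx$ is the Jacobi matrix, and $\operatorname{div}$ acts on matrices row by row. Complex spaces are regarded as real Euclidean spaces, so that $\langle v,w\rangle=\operatorname{Re}\operatorname{tr}(\bar v^Tw)$. The $(6,6)$-unit matrix is $I$. "Smooth" means $C^\infty$, and a smooth family of functions is jointly smooth in the variables and the parameters.

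For $s=(s',s'')\in\mathbb R^3\times\mathbb R^3$, $s\ne0$, we put

$$r=|s|,\qquad \rho=|s'|,\qquad \tau=|s''|^2/|s'|^2\in[0,\infty],\qquad C^+=\{\tau\le2\},\qquad C^-=\{\tau\ge1/2\}.$$

A function is smooth on $C^\pm$ if it has a smooth extension to $\mathbb R^6\setminus\{0\}$. The Laplacians in $s'$ and $s''$ are $\Delta'$ and $\Delta''$. Unless stated otherwise, "invariant" and "equivariant" refer to the group $O(3)\times O(3)$, acting simultaneously on all copies of $\mathbb R^6$ or $\mathbb C^6$.

## 2. The control problem and the main theorems.

### a) Basic assumptions.

We denote by (P) the problem (1.1)–(1.3) with

$$f(s,\xi,v)=W(v)+b(s)\cdot\xi.\tag{2.1}$$

**Assumptions 2.1. (Data of (P))**

1) $m=6$ and $n\ge24$.

2) $K\subset\mathbb R^{n\times6}$ is a convex body with $O_1KO_2=K$ for all $O_1\in O(n)$, $O_2\in O(6)$. Let $E$ be the positive multiple of $\binom I0$ which lies on $\partial K$. Near $E$, the boundary $\partial K$ is smooth.

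3) $W$ is smooth with $\nabla^2W\ge c\,\mathrm{Id}$ for some $c>0$. The function $b$ is smooth with compact support in $\operatorname{int}\Omega$.

Condition 2) holds for Euclidean balls centred at the origin and for the balls of all Schatten norms with finite exponent.

### b) Pontryagin's principle as a sufficient condition.

**Proposition 2.2. (Verification of optimality)** *Under Assumptions 2.1., let $(x^*,u^*)$ be feasible. Suppose that $z$ is bounded and measurable, that $z(s)$ belongs to the outer normal cone of $K$ at $u^*(s)$ almost everywhere, and that $y=\nabla W(u^*)+z$ satisfies $\operatorname{div}y=b$ in distributions. Then*

$$(\mathrm{MP})\qquad W(v)-W(u^*(s))-\langle y(s),v-u^*(s)\rangle\ge\tfrac c2|v-u^*(s)|^2\quad\text{for almost all }s\text{ and all }v\in K,$$

$$(\mathrm K)\qquad\int_\Omega\big(b\cdot\varphi+\langle y,J\varphi\rangle\big)\,ds=0\quad\text{for all }\varphi\in W^{1,p}_0(\Omega,\mathbb R^n),$$

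*and $(x^*,u^*)$ is the unique global minimizer of (P).*

**Proof.** (MP) follows from uniform convexity and $\langle z,v-u^*\rangle\le0$. Condition (K) is the weak form of $\operatorname{div}y=b$. For a feasible pair $(x,u)$, insert $v=u(s)$ and $\varphi=x-x^*$. This gives $F(x,u)-F(x^*,u^*)\ge\frac c2\|u-u^*\|_{L^2}^2$. ∎

In particular, the conditions of [Wagner 13] hold with $\lambda_0=1$, $y^{(1)}=y$ and zero multipliers for the higher minors. We will construct $y$ directly, so no theorem on the existence of multipliers is needed.

### c) The main theorems.

We begin with the most important special case.

**Theorem 2.3. (Failure of partial regularity for the ball)** *Let $m=6$, $n\ge24$ and $K=\{v:|v|\le1\}$. For every $\Omega$, there are $W$ and $b$ as in Assumption 2.1., 3) such that the unique optimal control of (P) has essential oscillation $2$ at every point of a compact set of positive measure in $\operatorname{int}\Omega$.*

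**Theorem 2.4. (Failure of partial regularity for invariant control sets)** *Let Assumptions 2.1., 1) and 2) hold. Then there is a smooth, uniformly convex function $W$ with the following property. For every $\Omega$, there are a smooth function $b$ with compact support in $\operatorname{int}\Omega$ and a compact set $\Sigma\subset\operatorname{int}\Omega$ with $|\Sigma|>|\Omega|/100$ such that:*

*1) (P) has a unique global minimizer $(x^*,u^*)$, and $x^*$ vanishes near $\partial\Omega$.*

*2) Conditions (MP) and (K) hold with a multiplier $y\in L^\infty(\Omega,\mathbb R^{n\times6})$.*

*3) For every $s_0\in\Sigma$, every $\delta>0$ and both signs, the set*

$$\{s\in\Omega:\ |s-s_0|<\delta,\ |u^*(s)\pm E|<\delta\}$$

*has positive measure. In particular, every representative of $u^*$ is discontinuous at all points of $\Sigma$.*

Theorem 2.3. is contained in Theorem 2.4.

## 3. The linearized problem.

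### a) A Bellman equation of fourth order.

For $0<\kappa<1$, let

$$P=(\Delta'+\kappa\Delta'')^2,\qquad Q=(\kappa\Delta'+\Delta'')^2,\qquad q(s)=\frac{\kappa}{60}\big(|s'|^4+|s''|^4\big)-\frac{1+\kappa^2}{36}|s'|^2|s''|^2.\tag{3.1}$$

Then $Pq=Qq=0$.

**Proposition 3.1. (A logarithmic solution)** *There are smooth families of invariant functions $U^\pm$ on $C^\pm$, with parameter $\kappa\in(0,1)$, such that $U^\pm-q\log r$ is homogeneous of degree four, $PU^+=0$ and $QU^-=0$. Write $U^+-U^-=\rho^4Z_\kappa(\tau)$. For some $\kappa_0\in(0,1)$, the following holds at $\kappa=\kappa_0$:*

*1) $Z_\kappa$ has a zero of order exactly five at $\tau=1$, and $\partial_\kappa Z_\kappa'''(1)\ne0$.*

*2) The functions $-QU^+$ and $-PU^-$ depend only on $\tau$ and have a simple zero at $\tau=1$. They have the signs of $1-\tau$ and $\tau-1$, respectively.*

Joining $U^+$ and $U^-$ along $\{\tau=1\}$ therefore gives a solution of $\max(PU,QU)=0$.

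**Proof.** Choose $\Phi(z)=z^6(\log z-\mathrm{const})/720$ with $\Phi^{(6)}(z)=\log z$, and put

$$\Phi_j=\frac{\Phi^{(2j+1)}(\rho)}{\rho},\qquad e_j=\frac{|s''|^{2j}}{(2j+1)!}\quad(j\ge0),\qquad e_{-1}=0.$$

Then $\Delta'\Phi_j=\Phi_{j+1}$ and $\Delta''e_j=e_{j-1}$. Define numbers $c_j$ by

$$c_0=2\kappa,\qquad c_1=-(1+\kappa^2),\qquad c_j+2\kappa c_{j+1}+\kappa^2c_{j+2}=0.\tag{3.2}$$

We have $c_2=2\kappa$ and

$$\Gamma(z):=\sum_{j\ge0}c_{j+3}z^j=\frac{1-\kappa^2}{(\kappa+z)^2}-\frac{2\kappa}{\kappa+z}.$$

The series $U=\sum c_j\Phi_je_j$ converges for $\tau<\kappa$, and $PU=0$ by (3.2). The sequence $c_j$ is a linear combination of $(-\kappa)^{-j}$ and $j(-\kappa)^{-j}$. Hence $U$ is a linear combination of

$$\sum_j(-\kappa)^{-j}\Phi_je_j=\frac{\sqrt\kappa}{\rho|s''|}\operatorname{Im}\Phi\Big(\rho+\frac{i|s''|}{\sqrt\kappa}\Big)$$

and its $\kappa$-derivative. Thus $U$ extends to $\{s'\ne0\}$, analytically in $(s,\kappa)$.

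The coefficients of $\log\rho$ in $\Phi_0,\Phi_1,\Phi_2$ are $\rho^4/120$, $\rho^2/6$ and $1$. For $j\ge3$, we have $\Phi_j=(2j-6)!\,\rho^{4-2j}$. Consequently, $U=q\log\rho+\rho^4h(\tau)$ with

$$h'''(\tau)=\frac18\sum_{j\ge0}\frac{c_{j+3}\,\tau^j}{(2j+1)(2j+3)(2j+5)(2j+7)}=\frac1{384}\int_0^1(1-t^2)^3\,\Gamma(\tau t^2)\,dt.\tag{3.3}$$

By analyticity, the integral formula holds for all $\tau\ge0$.

Let $U^+=U-a|s''|^4-a'|s'|^2|s''|^2$, where $a'$ is determined from $a$ by $PU^+=0$. Let $U^-(s',s'')=U^+(s'',s')$. Then

$$Z_\kappa(\tau)=h(\tau)-\tau^2h(1/\tau)-\frac12\Big(\frac{\kappa(1+\tau^2)}{60}-\frac{(1+\kappa^2)\tau}{36}\Big)\log\tau-a(\tau^2-1).$$

Choose $a=a(\kappa)$ so that $Z_\kappa'(1)=0$. The function $e^{-t}Z_\kappa(e^t)$ is odd. Therefore $Z_\kappa$ vanishes at $1$ to order at least three, and to order at least five if $Z'''_\kappa(1)=0$. From $(\tau^2h(1/\tau))'''=-\tau^{-4}h'''(1/\tau)$ and (3.3), we obtain

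$$192\,Z_\kappa'''(1)=\int_0^1(1-t^2)^3\,\Gamma(t^2)\,dt-\frac{32}5\kappa-\frac83(1+\kappa^2).\tag{3.4}$$

The right-hand side tends to $+\infty$ as $\kappa\to0$ and is negative at $\kappa=1$. Its derivative is negative, because

$$\partial_\kappa\Gamma(z)=-\frac{2(1-\kappa^2)}{(\kappa+z)^3}-\frac2{\kappa+z}<0\qquad(z\ge0).$$

Hence it has a simple zero $\kappa_0$. Fix $\kappa=\kappa_0$.

We have $QU=\sum\tilde c_j\Phi_{j+2}e_j$, where $\tilde c_j=\kappa^2c_j+2\kappa c_{j+1}+c_{j+2}$. These numbers satisfy the recursion in (3.2), with $\tilde c_0=0$ and $\kappa^2\tilde c_1=(1-\kappa^2)^3$. Thus $QU^+$ depends only on $\tau$, and the odd function $w(t)=t\,(QU^+)(t^2)$ satisfies

$$w'''(t)=\sum_{j\ge1}\tilde c_jt^{2j-2}=\frac{(1-\kappa^2)^3}{(\kappa+t^2)^2}>0.$$

The last formula extends to all $t$ by analyticity. For $t>0$, it follows that $w''>0$ and $(w/t)'>0$. So $QU^+$ has a positive $\tau$-derivative for $\tau>0$.

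Finally, $QU^+=Q(\rho^4Z_\kappa)$ vanishes at $\tau=1$. Since this zero is simple, $Z_\kappa^{(5)}(1)\ne0$. The assertions about $PU^-$ follow by exchanging $s'$ and $s''$. ∎

### b) Realization by a positive quadratic form.

For a scalar function $U$, put $\mathcal DU=(\nabla\Delta'U,\nabla\Delta''U)\in\mathbb R^{12}$. For $k=(k',k'')\in\mathbb R^6$, let

$$X=|k'|^2,\quad Y=|k''|^2,\quad \mathbf p(k)=(Xk,Yk),\quad P(k)=(X+\kappa Y)^2,\quad Q(k)=(\kappa X+Y)^2.$$

The equivariant linear maps $\mathbb R^6\to\mathbb R^{12}$ form a four-dimensional space $\mathcal I$. We write its elements as

$$\begin{bmatrix}a_{11}&a_{12}\\a_{21}&a_{22}\end{bmatrix}:\ s\longmapsto\big((a_{11}s',a_{12}s''),(a_{21}s',a_{22}s'')\big).$$

With two further parameters $\mu,\nu$, define

$$N=\begin{bmatrix}1&2\kappa-\nu\\\nu&\kappa^2\end{bmatrix},\quad M=\begin{bmatrix}\kappa^2&\kappa\\\kappa&1\end{bmatrix},\quad R=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad L=\frac{1+\kappa^2}3\begin{bmatrix}\nu&-\mu\kappa^2\\-1&\mu(2\kappa-\nu)\end{bmatrix}.$$

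Then $N$ is injective, $N^TL=0$, and

$$\langle N,\mathbf p\otimes k\rangle=P(k),\qquad\langle M,\mathbf p\otimes k\rangle=Q(k),\qquad\langle R,\mathbf p\otimes k\rangle=0.\tag{3.5}$$

Consider the numbers

$$d_1=\langle R,L\rangle=(1+\kappa^2)(1-\mu\kappa^2),\qquad d_2=\langle M,L\rangle=(1+\kappa^2)\big(\kappa^2\nu-\kappa+\mu(2\kappa-\nu-\kappa^3)\big).$$

They vanish at $\mu=\kappa^{-2}$, $\nu=2\kappa/(1+\kappa^2)$. There $L$ equals $L_0:=J\mathcal Dq$. The Jacobian of $(d_1,d_2)$ with respect to $(\mu,\nu)$ is invertible there, since $\kappa^2\ne\kappa^{-2}$. We may therefore use

$$\alpha=(\kappa,d_1,d_2)\quad\text{near}\quad\alpha_0=(\kappa_0,0,0)$$

as the parameter.

By (3.5), the matrices $N,M,R$ are linearly independent. Their orthogonal complement in $\mathcal I$ is spanned by $L_0$. Choose $L_1,L_2\in\mathcal I$, smooth in $\alpha$ and orthogonal to $N$, with $\langle R,L_1\rangle=\langle M,L_2\rangle=1$ and $\langle R,L_2\rangle=\langle M,L_1\rangle=0$. Then

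$$L=d_0(\alpha)L_0+d_1L_1+d_2L_2,\qquad d_0(\alpha_0)=1.\tag{3.6}$$

**Lemma 3.2. (The quadratic form)** *For $\alpha$ near $\alpha_0$, there is a symmetric, positive definite, equivariant operator $\mathbb A$ on $\mathbb R^{12\times6}$, smooth in $\alpha$, such that*

$$\mathbb A(\mathbf p(k)\otimes k)\,k=Q(k)\,Nk\qquad\text{for all }k.\tag{3.7}$$

**Proof.** Split a $(12,6)$-matrix into eight $(3,3)$-blocks. The squared norms of the blocks of $\mathbf p\otimes k$ are $X^4,X^3Y,X^2Y^2,XY^3,Y^4$, with repetitions. All five coefficients of $PQ$ are positive. Multiplication of the blocks by suitable positive weights thus gives an operator $\mathbb A_0$ with $\langle\mathbb A_0(\mathbf p\otimes k),\mathbf p\otimes k\rangle=PQ$.

Put $(F_1,F_2)=Q\,Nk-\mathbb A_0(\mathbf p\otimes k)k$. Each $F_i$ has the form $(a_ik',b_ik'')$, where $a_i,b_i$ are quadratic forms in $X,Y$. By (3.5), $X\,F_1\cdot k+Y\,F_2\cdot k=0$. Hence $F_1\cdot k=Yh$ and $F_2\cdot k=-Xh$ for a quadratic form $h(X,Y)$.

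Both components of $(F_1,F_2)-hRk$ are orthogonal to $k$. They therefore equal $\ell_i\,(Yk',-Xk'')$ with linear forms $\ell_i(X,Y)$. Regard $k',k''$ as vectors in $\mathbb R^6$, and write $k'\wedge k''=k'\otimes k''-k''\otimes k'$. We have shown that

$$(F_1,F_2)=T(k)k,\qquad T(k)=hR+\binom{\ell_1\,k'\wedge k''}{\ell_2\,k'\wedge k''}.$$

Let $\mathcal T$ be the space spanned by $R$ and all pairs of skew-symmetric matrices. It contains every $T(k)$ and is orthogonal to every $\mathbf p\otimes k$. The quantities $X^2,XY,Y^2$ are traces of blocks of $\mathbf p\otimes k$, while $Xk'\otimes k''$ and $Yk'\otimes k''$ are blocks of it. Hence $T(k)=\mathbb B(\mathbf p\otimes k)$ for an equivariant linear map $\mathbb B:\mathbb R^{12\times6}\to\mathcal T$, smooth in $\alpha$.

Let $\mathbb P$ be the orthogonal projection onto $\mathcal T$, and set $\mathbb A=\mathbb A_0+\mathbb B+\mathbb B^T+t\mathbb P$. Since $\mathbb B^T$ and $\mathbb P$ annihilate $\mathbf p\otimes k$, (3.7) holds. Moreover,

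$$\langle\mathbb Av,v\rangle=\langle\mathbb A_0v,v\rangle+2\langle\mathbb Bv,\mathbb Pv\rangle+t|\mathbb Pv|^2$$

is positive definite for a sufficiently large fixed $t$. ∎

In terms of differential operators, (3.5) and (3.7) give

$$\operatorname{div}(\mathbb AJ\mathcal DU)=N\nabla QU,\qquad\langle N,J\mathcal DU\rangle=PU.\tag{3.8}$$

### c) Solvability on the two cones.

The linearized equations in the active and the inactive region are given by

$$\mathcal L^+_\alpha(\varphi,\pi)=\big(\operatorname{div}(\mathbb AJ\varphi+\pi N),\ \langle N,J\varphi\rangle\big),\qquad\mathcal L^-_\alpha\varphi=\operatorname{div}(\mathbb AJ\varphi).$$

On equivariant $\varphi$ homogeneous of degree one and invariant $\pi$ homogeneous of degree zero, they act as differential operators on $S^5$. We denote the unknown by $\Psi$ in both cases.

**Lemma 3.3. (Solution and continuation on a cone)** *Fix a sign. Let $t$ be a finite-dimensional parameter, and let $\alpha(t)$ be smooth with $\alpha(t_0)=\alpha_0$. Let $\mathcal E(\beta,t,\cdot)$ be an equivariant nonlinear differential operator on $S^5$, of the same orders as $\mathcal L^\pm$ and smooth in all arguments, with*

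$$\mathcal E(0,t,\Psi)=\mathcal L^\pm_{\alpha(t)}\Psi+g_t.$$

*1) For $t$ near $t_0$, there is a smooth equivariant family $\Psi_t$ with $\mathcal E(0,t,\Psi_t)=0$ on $C^\pm$.*

*2) Every such family extends to a smooth equivariant family $\Psi_{\beta,t}$, defined near $(0,t_0)$, with $\mathcal E(\beta,t,\Psi_{\beta,t})=0$ on $C^\pm$.*

**Proof.** For $k\ne0$, the map $\mathbb A(k):a\mapsto\mathbb A(a\otimes k)k$ is positive definite, and $Nk\ne0$. Thus both systems are elliptic in the sense of Douglis and Nirenberg. So are the induced systems on $S^5$, whose principal symbols are obtained by taking $k$ tangential.

We use the Schauder and regularity theory of [Agmon/Douglis/Nirenberg 64]. The operator $\mathcal L^+_{\alpha_0}$ is Fredholm from $C^{l+2,1/2}\times C^{l+1,1/2}$ to $C^{l,1/2}\times C^{l+1,1/2}$, and $\mathcal L^-_{\alpha_0}$ is Fredholm from $C^{l+2,1/2}$ to $C^{l,1/2}$. By averaging, the same holds on the equivariant subspaces.

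The null solutions of the adjoint system are real analytic [Morrey/Nirenberg 57]. Multiply the equivariant ones by a smooth invariant function $\chi\ge0$, $\chi\not\equiv0$, which vanishes on $C^\pm$. A nonzero analytic field cannot vanish on $\{\chi>0\}$, so the products form a complement $\mathcal F$ of the range.

Let $\mathcal X$ be the $L^2$-orthogonal complement of the kernel. Then $(\Psi,g)\mapsto\mathcal L^\pm_\alpha\Psi+g$ is an isomorphism from $\mathcal X\times\mathcal F$ onto the target space for $\alpha$ near $\alpha_0$. This proves 1).

For 2), extend $\Psi_t$ smoothly and equivariantly to $S^5$. Solve

$$\mathcal E(\beta,t,\Psi_t+\Psi)-\mathcal E(0,t,\Psi_t)+g=0,\qquad(\Psi,g)\in\mathcal X\times\mathcal F,$$

by the implicit function theorem. The solutions are smooth by elliptic regularity. For the same reason, the linearizations at these solutions remain invertible for every larger $l$. The dependence on $(\beta,t)$ is therefore smooth in all these spaces. ∎

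### d) Nondegeneracy of the matching condition.

We say that an equivariant field $\varphi$ has *type* $B\in\mathcal I$ if $\varphi-Bs\log r$ is homogeneous of degree one. By (3.8), $(\mathcal DU^+,-QU^+)$ and $\mathcal DU^-$ solve $\mathcal L^\pm_\alpha=0$ on $C^\pm$ and have type $L_0$.

Since $\langle N,L_j\rangle=0$, applying $\mathcal L^\pm_\alpha$ to $L_js\log r$, with $\pi=0$, leaves no logarithm. Lemma 3.3., 1) therefore provides smooth families of solutions $(\varphi_j^+,\pi_j)$ and $\varphi^-_j$ of type $L_j$, for $j=1,2$. By (3.6), the solutions

$$\varphi_\alpha^\pm=d_0\mathcal DU^\pm+d_1\varphi_1^\pm+d_2\varphi_2^\pm,\qquad\pi_\alpha=-d_0QU^++d_1\pi_1+d_2\pi_2\tag{3.9}$$

have type $L$.

Every equivariant field on $C^+\cap C^-$ which is homogeneous of degree one has a unique representation $G(\tau)s$ with $G(\tau)\in\mathcal I$. Write $\varphi^+_\alpha-\varphi^-_\alpha=G_\alpha(\tau)s$.

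**Proposition 3.4. (Transversality)** *We have $G_{\alpha_0}(1)=G'_{\alpha_0}(1)=0$. The derivative of the map $(\alpha,\tau)\mapsto G'_\alpha(\tau)\in\mathcal I$ at $(\alpha_0,1)$ is invertible.*

**Proof.** For a function $Z(\tau)$, write $\mathcal D(\rho^4Z)=G[Z](\tau)s$. Direct differentiation gives $\Delta'(\rho^4Z)=\rho^2A_1$ and $\Delta''(\rho^4Z)=\rho^2A_2$, where

$$A_1=20Z-14\tau Z'+4\tau^2Z'',\qquad A_2=6Z'+4\tau Z''.$$

Since $\nabla(\rho^2A)=2\big((A-\tau A')s',A's''\big)$, it follows that

$$G[Z]'=2\begin{bmatrix}-\tau A_1''&A_1''\\-\tau A_2''&A_2''\end{bmatrix},\qquad A_1''=2\tau Z'''+4\tau^2Z^{(4)},\qquad A_2''=14Z'''+4\tau Z^{(4)}.$$

In particular,

$$G[Z]'(1)=0\iff Z'''(1)=Z^{(4)}(1)=0.\tag{3.10}$$

These formulas and Proposition 3.1., 1) prove the first assertion.

Let $(\dot\kappa,\dot d_1,\dot d_2,\dot\tau)$ belong to the kernel of the derivative. At $\alpha_0$, put $\dot Z=\dot\kappa\,\partial_\kappa Z_\kappa+\dot\tau Z_\kappa'$ and $\varphi_j^+-\varphi_j^-=G_j(\tau)s$. Since $Z_{\kappa_0}$ vanishes to fifth order at $1$, the kernel condition reads

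$$G[\dot Z]'(1)+\dot d_1G_1'(1)+\dot d_2G_2'(1)=0.\tag{3.11}$$

Let $V=\chi(\tau)\rho^4\dot Z(\tau)$, where $\chi$ is smooth, is supported in $(1/2,2)$ and equals $1$ near $1$. Define

$$(\varphi,\pi)=\begin{cases}\big(\sum\dot d_j\varphi_j^++\mathcal DV,\ \ \sum\dot d_j\pi_j-QV+a\big)&\text{for }\tau<1,\\[2pt] \big(\sum\dot d_j\varphi_j^-+Bs,\ \ 0\big)&\text{for }\tau>1.\end{cases}$$

Choose $a\in\mathbb R$ and $B\in\mathcal I$ so that $\pi$ and $\varphi$ are continuous across $\{\tau=1\}$. By (3.11), $J\varphi$ is continuous there as well. By (3.8), the equation $\operatorname{div}(\mathbb AJ\varphi+\pi N)=0$ holds on both sides. It then holds in distributions on $\mathbb R^6$, because the singularity of $J\varphi$ at the origin is at most logarithmic.

Take Fourier transforms. By (3.7), we have $\widehat{J\varphi}=-\hat\pi\,\mathbf p\otimes k/Q(k)$ on $\{k\ne0\}$. By (3.5), the transforms of

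$$\langle R,J\varphi\rangle\qquad\text{and}\qquad\langle M,J\varphi\rangle+\pi$$

are supported at the origin, so both functions are polynomials. On the other hand, they equal $\dot d_1\log r+O(1)$ and $\dot d_2\log r+O(1)$ as $r\to0$. Hence $\dot d_1=\dot d_2=0$.

Now (3.10) and (3.11) give $\dot Z'''(1)=\dot Z^{(4)}(1)=0$. By Proposition 3.1., 1), the first equation implies $\dot\kappa=0$, and the second then implies $\dot\tau=0$. An injective map between four-dimensional spaces is invertible. ∎

## 4. Proof of Theorem 2.4.

**Sketch of the proof.** We construct convex integrands which are invariant under a torus of rotations and whose Hessians are given by Lemma 3.2. (Step 1). Proposition 3.4. then yields exact spiral solutions with an arbitrarily small rate of rotation $\beta$ (Step 2). A smooth force of size $O(\beta)$ confines their active set to a ball (Step 3). A single integrand accommodates a sequence of such solutions (Step 4). We insert them into the gaps of a Cantor set (Steps 5 and 6) and apply Proposition 2.2. (Step 7).

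After rescaling the state, we may assume $E=\binom I0$. Write $\mathbb R^n=\mathbb C^6\times\mathbb C^6\times\mathbb R^{n-24}$ and $v=(v_1,v_2,v_3)$. We identify $\mathbb C^6$ with the first factor, so that $E=(I,0,0)$ is identified with $I$.

Let $\|\cdot\|_K$ be the norm with unit ball $K$, and put $\gamma(v)=3(\|v\|_K^2-1)$. Then $K=\{\gamma\le0\}$. The function $\gamma$ is convex, is invariant under $O(n)\times O(6)$, and is smooth near the orbit of $E$. Its gradient at $E$ is fixed by the stabilizer of $E$ and is therefore a multiple of $E$. Euler's identity gives $\nabla\gamma(E)=E$.

**• Step 1. A family of convex integrands.** Choose $A\in\mathcal I$, smooth in $\alpha$, with $N^TA=I$ and $\langle\mathbb AA,L\rangle=0$. This is done by adding a multiple of $L$ to $N(N^TN)^{-1}$. For a constant $\vartheta>0$, define the equivariant real isomorphism

$$\Theta:\mathbb C^6\to\mathbb R^{12},\qquad\Theta z=A\operatorname{Re}z+\vartheta L\operatorname{Im}z,$$

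and put $\tilde{\mathbb A}=\Theta^T\mathbb A\Theta$. We have $\Theta^TN=I$ and $\langle\tilde{\mathbb A}I,iI\rangle=0$. Fix $\vartheta$ so large that

$$a_1:=\langle\tilde{\mathbb A}I,I\rangle<a_2:=\langle\tilde{\mathbb A}(iI),iI\rangle.$$

The substitution $(\varphi,\pi)\mapsto(\vartheta\Theta^{-1}\varphi,\vartheta\pi)$ replaces $(\mathbb A,N,L)$ by $(\tilde{\mathbb A},I,iI)$ in the operators $\mathcal L^\pm_\alpha$ and the solutions (3.9). We keep the notation for the transformed objects. Lemma 3.3. and Proposition 3.4. remain valid.

Let $S_t(v_1,v_2,v_3)=(v_1\cos t-v_2\sin t,\ v_1\sin t+v_2\cos t,\ v_3)$, and let $e^{i\theta}$ act on $v_1$ and $v_2$. The maps $e^{i\theta}S_t$ form a torus $\mathbb T\subset O(n)$. Put $y_\alpha=-i\tilde{\mathbb A}(iI)$ and

$$g_\alpha(v)=\langle y_\alpha,v_1-I\rangle+\tfrac12\langle\tilde{\mathbb A}(v_1-I),v_1-I\rangle-\tfrac\varepsilon2\langle iI,v_1\rangle^2+\varepsilon\big(|v_2|^2+|v_3|^2\big).$$

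Fix $0<\varepsilon<a_2/12$ so small that $g_\alpha$ is uniformly convex for $\alpha$ near $\alpha_0$. Then

$$\hat W_\alpha(v)=\max_{O\in\mathbb T}g_\alpha(Ov)$$

is uniformly convex as well. We have $\langle y_\alpha,I\rangle=a_2$ and $\langle y_\alpha,iI\rangle=0$. With $z=e^{i\theta}\cos t$, this gives

$$g_\alpha(e^{i\theta}S_tE)=-\frac{a_2-a_1}2(1-\operatorname{Re}z)^2-\Big(\frac{a_2}2-6\varepsilon\Big)\sin^2t-18\varepsilon(\operatorname{Im}z)^2.$$

The maximum is attained only at the identity of $\mathbb T$ and is nondegenerate. Thus $\hat W_\alpha(v)$ is smooth in $(\alpha,v)$ for $v$ near $\mathbb TE$.

For $v=(v_1,0,0)$ near $E$, the maximizer has $t=0$ by symmetry. At $(\theta,v_1)=(0,I)$, the function $g_\alpha(e^{i\theta}v_1)$ has second $\theta$-derivative $-36\varepsilon$ and mixed derivative $-6\varepsilon\langle iI,\cdot\rangle$. Maximization in $\theta$ therefore adds $\varepsilon\langle iI,\cdot\rangle^2$ to the Hessian of $g_\alpha$. Consequently, the restriction of $\hat W_\alpha$ to $\mathbb C^{6\times6}$ satisfies

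$$\nabla\hat W_\alpha(I)=y_\alpha,\qquad\nabla^2\hat W_\alpha(I)=\tilde{\mathbb A}.\tag{4.1}$$

Let $\chi$ be a cutoff function of the distance to $\mathbb TE$, equal to $1$ near this orbit and supported where the $\hat W_\alpha$ are smooth. Let $\check W$ be a radial mollification of $\hat W_{\alpha_0}$. Set

$$W_\alpha=\chi\hat W_\alpha+(1-\chi)\check W.$$

For a small mollification radius and $\alpha$ near $\alpha_0$, the functions $\hat W_\alpha$ and $\check W$ are $C^2$-close on $\operatorname{supp}\chi$. Hence $W_\alpha$ is a smooth family of uniformly convex functions satisfying (4.1).

Both $W_\alpha$ and $\gamma$ are invariant under $O(3)\times O(3)$, under $\mathbb T$, and under $v\mapsto(v_1,-v_2,-v_3)$. By the last symmetry, their gradients at points of $\mathbb C^{6\times6}$ lie in $\mathbb C^{6\times6}$. In Steps 2 and 3, we may thus work with $\mathbb C^6$-valued maps.

**• Step 2. Exact spiral solutions.** We seek maps

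$$x_\beta^\pm=r^{i\beta}\big(s+\beta\psi^\pm\big)\tag{4.2}$$

with $\psi^\pm$ equivariant and homogeneous of degree one, and an invariant function $\pi$ of degree zero, such that

$$\operatorname{div}\big(\nabla W_\alpha(Jx_\beta^+)+\beta\pi\nabla\gamma(Jx_\beta^+)\big)=0,\qquad\gamma(Jx_\beta^+)=0\qquad\text{on }C^+,\tag{4.3}$$

$$\operatorname{div}\nabla W_\alpha(Jx_\beta^-)=0\qquad\text{on }C^-.\tag{4.4}$$

For a map of the form (4.2),

$$Jx=r^{i\beta}(I+\beta V),\qquad V=J\psi+i(s+\beta\psi)\otimes s/r^2,\tag{4.5}$$

and $V$ is homogeneous of degree zero. Put $H=\nabla W_\alpha(I+\beta V)+\beta\pi\nabla\gamma(I+\beta V)$. By $\mathbb T$-invariance, (4.3) is equivalent for $\beta\ne0$ to

$$\operatorname{div}\frac{H-y_\alpha}\beta+\frac{iHs}{r^2}=0,\qquad\frac{\gamma(I+\beta V)}\beta=0.\tag{4.6}$$

These are equations on $S^5$, and they extend smoothly to $\beta=0$. Since $iy_\alpha=\tilde{\mathbb A}(iI)$ and $\nabla\gamma(I)=I$, the limit is

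$$\mathcal L_\alpha^+(\psi+is\log r,\ \pi)=0.$$

In the same way, (4.4) becomes $\mathcal L^-_\alpha(\psi+is\log r)=0$ at $\beta=0$.

For $a\in\mathbb R$ and any equivariant linear map $B:\mathbb R^6\to\mathbb C^6$, the limit equations have the solutions

$$\psi^+=\varphi^+_\alpha-is\log r,\qquad\pi=\pi_\alpha+a,\qquad\psi^-=\varphi_\alpha^--is\log r+Bs.$$

By Lemma 3.3., 2), they extend to solutions for small $\beta$, depending smoothly on $(\beta,\alpha,B,a)$. Write $\psi^+-\psi^-=G(\tau)s$ and consider the nine real equations

$$G(\tau)=0,\qquad G'(\tau)=0,\qquad\pi(\tau)=0\tag{4.7}$$

in the nine unknowns $(\alpha,\tau,B,a)$. At $\beta=0$, they read $G_\alpha(\tau)=B$, $G'_\alpha(\tau)=0$ and $\pi_\alpha(\tau)=-a$. By Propositions 3.1. and 3.4., $(\alpha_0,1,0,0)$ is a nondegenerate solution. Hence (4.7) has a smooth curve of solutions parametrized by $\beta$. Denote the resulting quantities by $\alpha(\beta)$, $\tau(\beta)$, $x^\pm_\beta$ and $\pi_\beta$.

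The maps $x_\beta^+$ and $x_\beta^-$ agree on $\{\tau=\tau(\beta)\}$, together with their first derivatives. Thus the smooth families $\pi_\beta$ and $\sigma_\beta=-\gamma(Jx_\beta^-)/\beta$ both vanish there. They are homogeneous of degree zero and equal $-\vartheta QU^+$ and $-\vartheta PU^-$ at $\beta=0$. By Proposition 3.1., 2), for small $|\beta|$ their zeros at $\tau(\beta)$ are simple, and

$$\operatorname{sign}\pi_\beta=\operatorname{sign}(\tau(\beta)-\tau)\ \text{ on }C^+,\qquad\sigma_\beta>0\ \text{ for }\tau>\tau(\beta).\tag{4.8}$$

Let $x_\beta$ equal $x_\beta^+$ for $\tau\le\tau(\beta)$ and $x_\beta^-$ otherwise. For small $\beta>0$, this map is Lipschitz and satisfies

$$Jx_\beta\in K,\qquad|Jx_\beta(s)-r^{i\beta}E|\le C\beta\qquad(s\ne0).\tag{4.9}$$

**• Step 3. Localization of the active set.**

**Proposition 4.1.** *There are $r_0>1$ and, for small $\beta>0$, locally Lipschitz maps $\tilde x_\beta=s+\beta\tilde\varphi_\beta:\mathbb R^6\to\mathbb C^6$ and functions $0\le\lambda_\beta\le C\beta$ with the following properties.*

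*1) $\tilde x_\beta=x_\beta$ for $r\le1/2$. For $r\le r_0+1$, the distance of $J\tilde x_\beta$ from the circle $\{e^{i\theta}E\}$ is at most $C\beta$.*

*2) For $r\ge r_0$, we have $\lambda_\beta=0$, the family $\tilde\varphi_\beta$ is smooth up to $\beta=0$, and $\langle E,J\tilde\varphi_0\rangle<0$.*

*3) $\gamma(J\tilde x_\beta)=0$ wherever $\lambda_\beta>0$. On any given bounded set, $J\tilde x_\beta\in K$ for all sufficiently small $\beta>0$.*

*4) In distributions on $\mathbb R^6$,*

$$\operatorname{div}\big(\nabla W_{\alpha(\beta)}(J\tilde x_\beta)+\lambda_\beta\nabla\gamma(J\tilde x_\beta)\big)=\beta\,b_\beta,$$

*where $b_\beta$ is a smooth family on $\mathbb R^6$, up to $\beta=0$.*

**Proof.** Choose a smooth function $\chi(r)$ which vanishes for $r\le1$, has positive derivative for $r>1$, and tends to infinity. Put

$$\Lambda_\beta=\{s\in C^+:\pi_\beta>\chi\},\qquad\mathcal S_\beta=\{s\in C^+:\pi_\beta=\chi\}.$$

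Let $\lambda_\beta=\beta(\pi_\beta-\chi)$ on $\Lambda_\beta$ and $\lambda_\beta=0$ elsewhere. Choose $r_0$ so that all $\Lambda_\beta$ lie in $\{r<r_0-1\}$.

On $\mathcal S_\beta$, the gradient of $\pi_\beta-\chi$ is nonzero. For $r>1$ its radial component is nonzero, and for $r\le1$ the zero of $\pi_\beta$ is simple. Thus the $\mathcal S_\beta$ form a closed smooth hypersurface $\mathcal S$ in $(\mathbb R^6\setminus\{0\})\times(-\beta_0,\beta_0)$, for some $\beta_0>0$.

Write $x_\beta^\pm=s+\beta\phi_\beta^\pm$. The families $\phi^\pm_\beta$ are smooth for $s\ne0$. Put

$$\mathcal N_\beta(\phi)=\beta^{-1}\operatorname{div}\nabla W_{\alpha(\beta)}(I+\beta J\phi),\qquad b^+_\beta=-\operatorname{div}\big(\chi\nabla\gamma(Jx_\beta^+)\big).$$

The operator $\mathcal N_\beta$ is quasilinear, elliptic and smooth in $\beta$, also at $\beta=0$. By (4.3),

$$\mathcal N_\beta(\phi_\beta^+)+\operatorname{div}\big((\pi_\beta-\chi)\nabla\gamma(Jx_\beta^+)\big)=b_\beta^+.\tag{4.10}$$

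Consider the equation $\mathcal N_\beta(\phi)=b_\beta^+$ with the Cauchy data of $\phi^+_\beta$ on $\mathcal S$. Since $\mathcal S$ is noncharacteristic, the equation determines all higher normal derivatives recursively and uniquely. Borel's lemma ([Hörmander 83], Theorem 1.2.6) gives a smooth family $\phi_\beta$ on $\mathbb R^6\setminus\{0\}$ with these derivatives. Thus $\mathcal N_\beta(\phi_\beta)-b_\beta^+$ vanishes to infinite order on $\mathcal S$.

For $r<1$, the map $\phi^-_\beta$ solves the same Cauchy problem and hence has the same Taylor series on $\mathcal S$. Using a radial partition of unity, we may assume that $\phi_\beta=\phi_\beta^-$ for $r\le3/4$.

It remains to enforce the restriction outside $\Lambda_\beta$. The function $\tilde\sigma_\beta=-\gamma(I+\beta J\phi_\beta)/\beta$ vanishes on $\mathcal S_\beta$, and $\tilde\sigma_0=-\langle I,J\phi_0\rangle$. Let $e$ be the outer unit normal of $\Lambda_0$ on $\mathcal S_0$. There $\phi_0-\phi_0^+$ vanishes together with its gradient, and (4.10) gives

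$$\tilde{\mathbb A}(e)\,\partial_e^2(\phi_0-\phi_0^+)=\partial_e(\pi_0-\chi)\,e.$$

Since $\langle I,J\phi_0^+\rangle=0$ on $C^+$, we obtain

$$\partial_e\tilde\sigma_0=-\partial_e(\pi_0-\chi)\,\langle\tilde{\mathbb A}(e)^{-1}e,e\rangle>0\qquad\text{on }\mathcal S_0.\tag{4.11}$$

The compact set $D=\overline{\Lambda_0}\cup\{r\le1/2\}$ is star-shaped with respect to the origin. By (4.8) and (4.11), $\tilde\sigma_0$ is positive at all points outside $\overline{\Lambda_0}$ in some neighbourhood of $D$. Choose a smooth $g\ge0$ which vanishes near $D$ and satisfies $\tilde\sigma_0+g>0$ outside $\overline{\Lambda_0}$. Add to every $\phi_\beta$ the real vector field

$$-s\int_0^1g(ts)\,t^5\,dt.$$

Its divergence is $-g$. It vanishes near $D$, hence near $\mathcal S_\beta$ for small $|\beta|$. After this modification, $\tilde\sigma_0>0$ everywhere outside $\overline{\Lambda_0}$.

Now fix any $r_1$. By (4.11) and compactness, $\tilde\sigma_\beta\ge0$ on $\{1/2\le r\le r_1\}\setminus\Lambda_\beta$ for small $|\beta|$. For $r\le1/2$, the corresponding inequality follows from (4.8).

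Let $\tilde\varphi_\beta$ equal $\phi_\beta^+$ on $\Lambda_\beta$ and $\phi_\beta$ elsewhere. Then 1)–3) hold. The matrix field in 4) is locally bounded, piecewise smooth and continuous for $s\ne0$. Its divergence therefore has no contribution from $\mathcal S_\beta$ or the origin. The function $b_\beta$ equals $b^+_\beta$ on $\Lambda_\beta$ and $\mathcal N_\beta(\phi_\beta)$ elsewhere. These pieces agree to infinite order on $\mathcal S$, and $b_\beta=0$ for $r\le1/2$. This proves 4). ∎

**• Step 4. Definition of $W$.** The circles $\mathcal O_j=\{e^{i\theta}S_{1/j}E\}$, $j\ge1$, have pairwise disjoint neighbourhoods. Choose smooth functions $\chi_j$ with disjoint compact supports and $\chi_j=1$ near $\mathcal O_j$. Put

$$W=W_{\alpha_0}+\sum_j\chi_j\,\big(W_{\alpha(\beta_j)}-W_{\alpha_0}\big).\tag{4.12}$$

Let $\beta_j>0$ tend to zero so fast that the series converges in every $C^l$-norm and $W$ is uniformly convex. By Proposition 4.1., 1), we may also require that $W=W_{\alpha(\beta_j)}$ near all values of $S_{1/j}J\tilde x_{\beta_j}$ on $\{r\le r_0+1\}$. The function $W$ does not depend on $\Omega$.

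**• Step 5. A smooth feasible map.** First let $\Omega=[0,1]^6$. Every real diagonal matrix with entries in $[-1,1]$ belongs to $K$, by invariance and convexity. It belongs to $\operatorname{int}K$ if one entry has modulus less than $1$. Indeed, $\nabla\gamma(E)=E$ and convexity show that replacing one diagonal entry of $E$ by a number in $(-1,1)$ gives an interior point. The other cases follow by sign changes and convex combinations.

Fix a small $\varepsilon>0$ and a compact, perfect, nowhere dense set $\mathcal C\subset(0,1)$ with $|\mathcal C|>1-\varepsilon$. Call the bounded components of $\mathbb R\setminus\mathcal C$ its gaps. Choose a smooth function $\omega:\mathbb R\to[0,1]$, supported in $(0,1)$, which equals $1$ exactly on $\mathcal C$ and on the closed middle thirds of the gaps.

Divide $[\varepsilon,1-\varepsilon]$ into an even number of equal intervals. Place rescaled copies of $\omega$ and $-\omega$ alternately on them, and let $\zeta$ be the compactly supported primitive. Fix a smooth function $0\le\eta\le1$, supported in $(0,1)^6$ and equal to $1$ on $[\varepsilon,1-\varepsilon]^6$. Set

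$$x^0(s)=\eta(s)\,\big(\zeta(s_1),\dots,\zeta(s_6)\big)\in\mathbb R^6\subset\mathbb C^6.$$

On $[\varepsilon,1-\varepsilon]^6$, we have $Jx^0=\operatorname{diag}(\zeta'(s_j))\in K$. Elsewhere, at least one $\zeta'(s_j)$ vanishes, so $Jx^0$ lies within $C\|\zeta\|_\infty$ of a fixed compact subset of $\operatorname{int}K$. Hence $x^0$ is feasible if the subdivision is fine enough.

Let $\mathcal C_+$ be the union of the copies of $\mathcal C$ in the intervals carrying $+\omega$, and put $\Sigma=\mathcal C_+^6$. Then

$$|\Sigma|\ge\big((1-2\varepsilon)(1-\varepsilon)/2\big)^6>1/80\tag{4.13}$$

for small $\varepsilon$. Enumerate the products of six gaps of these copies as $\Pi_l'$, $l\ge1$. Let $\Pi_l\subset\Pi_l'$ be the product of the corresponding closed middle thirds. The open boxes $\Pi_l'$ are disjoint, and

$$Jx^0=E\ \text{ on }\Pi_l,\qquad Jx^0\in\operatorname{int}K\ \text{ on }\Pi_l'\setminus\Pi_l.\tag{4.14}$$

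Every neighbourhood of a point of $\Sigma$ contains infinitely many of these boxes.

**• Step 6. Insertion of the spirals.** Fix $l$, and let $s^l$ be the centre of $\Pi_l$. Choose $\delta_l>0$ so that, in the variable $\hat s=(s-s^l)/\delta_l$, the ball $\{|\hat s|\le r_0+1\}$ lies in $\operatorname{int}\Pi_l$. Choose a smooth $\eta_l$ with compact support in $\Pi'_l$ and $\eta_l=1$ near $\Pi_l$. With $\bar x=x^0-x^0(s^l)$, define

$$x_{l,j}=x^0+\eta_l\Big(S_{1/j}\big[\bar x+\beta_j\delta_l\,\tilde\varphi_{\beta_j}(\hat s)\big]-\bar x\Big),\qquad z_{l,j}=\lambda_{\beta_j}(\hat s)\,\nabla\gamma(Jx_{l,j}).\tag{4.15}$$

Here $z_{l,j}=0$ wherever $\lambda_{\beta_j}=0$. On $\{|\hat s|\ge r_0\}$, we have $x_{l,j}\to x^0$ with all derivatives as $j\to\infty$.

For large $j$, the map $x_{l,j}$ is feasible. On $\Pi_l$, we have $Jx_{l,j}=S_{1/j}J\tilde x_{\beta_j}(\hat s)$, which lies in $K$ by Proposition 4.1., 3). On a thin fixed collar around $\Pi_l$, where $\eta_l=1$,

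$$\gamma(Jx_{l,j})=\gamma(Jx^0)+\beta_j\langle\nabla\gamma(Jx^0),J\tilde\varphi_0(\hat s)\rangle+O(\beta_j^2).$$

The scalar product is negative on $\partial\Pi_l$ by Proposition 4.1., 2), and hence uniformly negative on a sufficiently thin collar. Thus $\gamma(Jx_{l,j})\le0$ there for large $j$. On the rest of $\operatorname{supp}\eta_l$, feasibility follows from (4.14) and $C^1$-convergence. By Proposition 4.1., 3), $z_{l,j}$ belongs to the outer normal cone of $K$ at $Jx_{l,j}$.

Now put

$$b_{l,j}=\operatorname{div}\big(\nabla W(Jx_{l,j})+z_{l,j}-\nabla W(Jx^0)\big).$$

On $\{|\hat s|<r_0+1\}$, Step 4 and Proposition 4.1., 4) give

$$b_{l,j}=\beta_j\delta_l^{-1}S_{1/j}\,b_{\beta_j}(\hat s).$$

On $\{|\hat s|>r_0\}$, we have $z_{l,j}=0$ and smooth convergence of $x_{l,j}$ to $x^0$. Thus $b_{l,j}$ is smooth, has compact support in $\Pi_l'$, and tends to zero with all derivatives as $j\to\infty$.

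Choose $j(l)\ge l$ so that $x_{l,j(l)}$ is feasible and $\|b_{l,j(l)}\|_{C^l}\le2^{-l}$.

**• Step 7. Conclusion.** Define

$$x^*=x^0+\sum_l(x_{l,j(l)}-x^0),\qquad u^*=Jx^*,\qquad z=\sum_lz_{l,j(l)},\qquad b=\operatorname{div}\nabla W(Jx^0)+\sum_lb_{l,j(l)}.$$

The terms of the first series have disjoint supports and uniformly bounded gradients. The series therefore converges in $W^{1,p}_0$, and $(x^*,u^*)$ is feasible. The function $z$ is bounded and lies almost everywhere in the normal cone at $u^*$. The function $b$ is smooth. Both $x^*$ and $b$ vanish near $\partial\Omega$.

Summing the equations of Step 6 gives $\operatorname{div}(\nabla W(u^*)+z)=b$. Proposition 2.2. now yields assertions 1) and 2).

Near $s^l$, with $j=j(l)$, (4.9) gives

$$\big|u^*(s)-|\hat s|^{i\beta_j}E\big|\le C(\beta_j+1/j).$$

As $s\to s^l$, the factor $|\hat s|^{i\beta_j}$ runs around the unit circle infinitely often. The right-hand side tends to zero as $l\to\infty$. Since every neighbourhood of a point of $\Sigma$ contains infinitely many boxes $\Pi_l$, assertion 3) follows.

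For general $\Omega$, choose finitely many disjoint cubes in $\operatorname{int}\Omega$ with total measure greater than $\frac45|\Omega|$. Translate and rescale the construction into each of them, keeping the values of the gradient unchanged, and extend $x^*$, $z$ and $b$ by zero. By (4.13), the resulting set $\Sigma$ has measure greater than $|\Omega|/100$. The proof of Theorem 2.4. is complete. ∎

## 5. Remarks and generalizations.

**Remark 5.1. (Sets of almost full measure)** If we allow integrands $W(O(s)v)+b(s)\cdot\xi$ with a smooth field $O:\Omega\to SO(n)$, then $|\Omega\setminus\Sigma|$ can be made arbitrarily small. In Step 5, choose a smooth real function $\theta$ such that $e^{i\theta}=\pm1$ on the convex hull of the support of each copy of $\pm\omega$. Let $O(s)$ multiply the first factor $\mathbb C^6$ by $\operatorname{diag}(e^{i\eta(s)\theta(s_j)})$. Then $O$ is constant on every product of gaps, regardless of the signs, and $Ox^0$ satisfies (4.14) there. Step 6 applies to $Ox^0$ in all these boxes, which removes the factor $2^{-6}$ from (4.13).

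**Remark 5.2. (The role of the restriction)** By increasing the indices $j(l)$, we can make $b$ arbitrarily close in $C^\infty$ to $b^0=\operatorname{div}\nabla W(Jx^0)$. For $b^0$, the minimizer is the smooth map $x^0$. If $\partial\Omega$ is smooth, the implicit function theorem shows that for $b$ close to $b^0$ the problem without (1.3) still has a smooth minimizer. The singularities are then caused entirely by the restriction.

**Remark 5.3. (Other dimensions)** Let $m>6$ and let $K$ be a Euclidean ball centred at the origin. Extend $x^*$ independently of the additional variables, and add the squares of the additional columns to $W$. The proof of Proposition 2.2. shows that the extension is the unique minimizer on $\Omega\times[0,1]^{m-6}$ for its own, nonzero, boundary values. Its gradient is again essentially discontinuous on a set of positive measure.

Our argument does not decide the cases $2\le m\le5$, which include the image registration problems of [Wagner 13]. It also leaves open the particular integrand $W(v)=|v|^2/2$.

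## References.

[Agmon/Douglis/Nirenberg 64] Agmon, S.; Douglis, A.; Nirenberg, L.: Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II. Comm. Pure Appl. Math. 17 (1964), 35–92.

[Brezis/Evans 79] Brezis, H.; Evans, L. C.: A variational inequality approach to the Bellman-Dirichlet equation for two elliptic operators. Arch. Rational Mech. Anal. 71 (1979), 1–13.

[Brezis/Stampacchia 68] Brezis, H.; Stampacchia, G.: Sur la régularité de la solution d'inéquations elliptiques. Bull. Soc. Math. France 96 (1968), 153–180.

[Evans 79] Evans, L. C.: A second order elliptic equation with gradient constraint. Comm. Partial Differential Equations 4 (1979), 555–572.

[Evans 86] Evans, L. C.: Quasiconvexity and partial regularity in the calculus of variations. Arch. Rational Mech. Anal. 95 (1986), 227–252.

[Giaquinta/Modica 86] Giaquinta, M.; Modica, G.: Partial regularity of minimizers of quasiconvex integrals. Ann. Inst. H. Poincaré Anal. Non Linéaire 3 (1986), 185–208.

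[Guerra/Tione 26] Guerra, A.; Tione, R.: A singular minimizer of a smooth strongly polyconvex functional in two dimensions. arXiv:2609.32404.

[Hager 79] Hager, W. W.: Lipschitz continuity for constrained processes. SIAM J. Control Optim. 17 (1979), 321–338.

[Hörmander 83] Hörmander, L.: The Analysis of Linear Partial Differential Operators I. Springer, Berlin 1983.

[John 61] John, F.: Rotation and strain. Comm. Pure Appl. Math. 14 (1961), 391–413.

[Mooney/Savin 16] Mooney, C.; Savin, O.: Some singular minimizers in low dimensions in the calculus of variations. Arch. Ration. Mech. Anal. 221 (2016), 1–22.

[Morrey 68] Morrey, C. B.: Partial regularity results for non-linear elliptic systems. J. Math. Mech. 17 (1968), 649–670.

[Morrey/Nirenberg 57] Morrey, C. B.; Nirenberg, L.: On the analyticity of the solutions of linear elliptic systems of partial differential equations. Comm. Pure Appl. Math. 10 (1957), 271–290.

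[Müller/Šverák 03] Müller, S.; Šverák, V.: Convex integration for Lipschitz mappings and counterexamples to regularity. Ann. of Math. 157 (2003), 715–742.

[Nečas 77] Nečas, J.: Example of an irregular solution to a nonlinear elliptic system with analytic coefficients and conditions for regularity. In: Theory of Nonlinear Operators. Akademie-Verlag, Berlin 1977, 197–206.

[Rozhkovskaya 92] Rozhkovskaya, T. N.: Unilateral problems for elliptic systems with gradient constraints. Banach Center Publ. 27 (1992), 425–445.

[Safdari 15] Safdari, M.: The regularity of some vector-valued variational inequalities with gradient constraints. arXiv:1501.05339.

[Souček 84] Souček, J.: Singular solutions to linear elliptic systems. Comment. Math. Univ. Carolin. 25 (1984), 273–281.

[Šverák/Yan 00] Šverák, V.; Yan, X.: A singular minimizer of a smooth strongly convex functional in three dimensions. Calc. Var. Partial Differential Equations 10 (2000), 213–221.

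[Székelyhidi 04] Székelyhidi, L.: The regularity of critical points of polyconvex functionals. Arch. Ration. Mech. Anal. 172 (2004), 133–152.

[Wagner 09] Wagner, M.: Pontryagin's maximum principle for multidimensional control problems in image processing. J. Optim. Theory Appl. 140 (2009), 543–576.

[Wagner 13] Wagner, M.: Pontryagin's principle for Dieudonné-Rashevsky type problems with polyconvex integrands. Preprint, Universität Leipzig 2013.

[Wiegner 81] Wiegner, M.: The $C^{1,1}$-character of solutions of second order elliptic equations with gradient constraint. Comm. Partial Differential Equations 6 (1981), 361–371.
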